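# The Price of Depth: Tight Bounds for Submodular Maximization over $p$-Systems on Accumulation Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much approximation quality an accumulation tree must lose when it maximizes a monotone submodular function over a $p$-system. The data are placed at random on the $m=b^L$ leaves of a $b$-ary tree. Each node queries only elements it holds and sends at most $\sigma k$ of them to its parent, where $k$ bounds the solution size. The GreedyML algorithm of Gopal, Ferdous, Maji, and Pothen guarantees a fraction $b/(m+b)$ of the Greedy ratio in this setting, and its authors ask whether this can be improved.

Our lower bounds hold for all sufficiently large $k$ and every algorithm that makes polynomially many queries, even when the objective is additive. Every such algorithm loses a factor
$$\Omega\Big(p\Big(1+\min\Big\{\frac{\log m}{\log (bp\sigma)},\ \sqrt{\log m},\ p\Big\}\Big)\Big).$$
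If $b/\sigma$ is large in terms of $p$ and $\varepsilon$, it loses at least $(1-\varepsilon)\,p\min\{L+1,p\}$.

Both bounds are tight once $\sigma$ exceeds a fixed polylogarithm of $km$. We give algorithms that meet the first up to a constant for all monotone submodular objectives, and the second up to a factor $1+O(\varepsilon)$ for additive objectives.

## 1 Introduction

We prove lower bounds, and give algorithms that meet them, for constrained submodular maximization on an *accumulation tree*. The data are spread at random over $m$ machines, and partial results are merged $b$ at a time through $L=\log_b m$ levels. Gopal et al. [1] use such a tree to avoid the single large merge of RandGreedi [2]. Their algorithm, GreedyML, runs Greedy at every node. It has expected ratio at least $\alpha b/(m+b)$ under any hereditary constraint for which Greedy has ratio $\alpha$.

This guarantee decays exponentially in $L$. The experiments in [1] show almost no decay, and improving the ratio is left open there. A bad example for GreedyML would not exclude a better rule at the nodes, so we ask for the best ratio of *any* rule. We answer this for $p$-systems, where $\alpha=1/(p+1)$ for submodular objectives and $\alpha=1/p$ for additive ones.

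Let a message hold $\sigma k$ elements, where $k$ bounds the solution size, and put
$$\Lambda=\frac{\log m}{\log(bp\sigma)},\qquad \Psi=1+\min\{\Lambda,\sqrt{\log m},p\},\qquad \Psi_{\rm ext}=1+\min\{\Lambda,\log p\}.$$
Suppose that $k$ is large, that nodes make polynomially many queries on elements they hold, and that $\sigma$ is at least a fixed polylogarithm of $km$. The last assumption is needed only for the algorithms. We prove the following.

- On every tree, the optimal ratio is $\Theta(\alpha/\Psi)$ for $p$-systems and $\Theta(\alpha/\Psi_{\rm ext})$ for $p$-extendible systems (Theorems 5 and 10).
- On wide trees, the optimal ratio for additive objectives over $p$-systems is $\max\{\alpha/(L+1),\ \alpha^2\}$, up to a factor $1\pm\varepsilon$ (Theorems 6 and 9).

Thus, with slightly longer messages and a different rule, $\alpha b/(m+b)$ can be raised to nearly $\alpha/(L+1)$ for all hereditary constraints. No guarantee of the form $c_L\alpha$ with $c_L>1/(L+1)$ holds for all branching factors. Narrow trees behave differently: for $\sqrt L\le p\le 2^{\sqrt L}$ and polylogarithmic $\sigma$, the optimal ratio on a binary tree is $\Theta(\alpha/\sqrt L)$.

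The lower bounds use the fact that a rare kind of element appears in quantity only high in the tree. Our instances consist of layers of decreasing population. The valuable elements of a layer can be told from its decoys only with the help of a rarer layer. By the time that help arrives, the message limit has removed almost all of them.

## 2 Background and Related Work

**Submodular functions and constraints.** Throughout, $f:2^V\to\mathbb R^+$ is monotone and submodular with $f(\emptyset)=0$. We write $S+e=S\cup\{e\}$ and $f(e\mid S)=f(S+e)-f(S)$. The feasible sets form a hereditary family $\mathcal C$ and have at most $k$ elements, and $OPT$ is a best feasible set. The logarithm $\log$ is binary.

Let $p\ge1$ be an integer. The family $\mathcal C$ is a *$p$-system* if $|A|\le p|B|$ whenever $A$ is a feasible subset and $B$ a maximal feasible subset of the same set. It is *$p$-extendible* if, whenever $B\subseteq A\in\mathcal C$, $e\notin A$ and $B+e\in\mathcal C$, deleting at most $p$ elements of $A\setminus B$ makes $A+e$ feasible. Every $p$-extendible system is a $p$-system.

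Greedy repeatedly adds the feasible element of largest positive gain, with ties broken by a fixed order. On $p$-systems its ratio is $1/(p+1)$ [13], and $1/p$ if $f$ is additive [14]. We write $\mathrm{Greedy}_\kappa$ for Greedy stopped after $\kappa$ picks.

**Lovász extension.** The Lovász extension $\hat f$ of $f$ is monotone, convex and positively homogeneous, and hence subadditive [15]. Every random set $Z$ satisfies $\mathbb E f(Z)\ge\hat f(\mathbb E 1_Z)$. In particular, if $Z$ contains each element of $U$ with probability at least $c$, then $\mathbb E f(Z)\ge c f(U)$.

**Tail bounds.** Let $X$ be a sum of independent binomial or hypergeometric variables. Then $\Pr[X\ge2\mu]\le e^{-\mu/3}$ for $\mu\ge\mathbb EX$, and $\Pr[X\le \mathbb EX/2]\le e^{-\mathbb EX/8}$ [16].

### 2.1 Related Work

**Distributed Greedy.** Barbosa et al. [2] prove the ratio $\alpha/2$ for $L=1$. Lucic et al. [3] obtain $\alpha/r$ in $r$ rounds, but they repartition the surviving elements at random in every round, which an accumulation tree cannot do. Our Lemma 7 recovers their ratio on the tree by combining their accounting with the sample-and-prune idea of Kumar et al. [11].

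**Lower bounds.** Even sequentially, polynomially many queries cannot beat $1/p$ on $p$-systems [4] or on $p$-extendible systems [5]. From these proofs we take the device of a random hidden set that no oracle answer reveals until a query contains many of its elements. Our function $\phi$ below is modelled on [5].

The closest constructions we know come from streaming. Buchbinder et al. [6] prove a semi-streaming hardness result with a layered $p$-system whose weights change geometrically between layers. The paper [7] hides layers of elements to obtain lower bounds above $p$ for one random-order pass. Our instances are also layered and geometrically weighted. Our contribution is the bound for trees with randomly placed data, together with its tight dependence on depth, width and message size.

**Other work.** Two of our algorithms run streaming summaries on the tree. The summaries are those of Crouch and Stubbs [8] for additive objectives and, with small changes, of Haba et al. [10] for submodular ones. The treatment of $p$-extendible systems follows [9, 10], and the method of guessing $f(OPT)$ follows [12].

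## 3 Description of Our Instances

**Accumulation tree.** The tree is complete and $b$-ary, with $b\ge2$ and $m=b^L$ leaves. The leaves are at level $0$ and the root is at level $L\ge1$. As in [1], an internal node runs on the machine of its first child.

In a *tree algorithm*, each non-root node sends one message to its parent. The message contains at most $s=\sigma k$ elements that the node holds, where $\sigma\ge1$, and unlimited side information. A node holds the elements it receives and everything its machine held earlier. It may query $f$ and $\mathcal C$ only on sets of elements it holds. The root outputs a feasible set of elements it holds. GreedyML is a tree algorithm with $\sigma=1$.

**Randomness.** Each element starts at an independent, uniformly random leaf, and the nodes may share random coins. Ratios are in expectation over both.

**Layers.** Fix integers $D\ge0$ and $M,g\ge1$, and a positive multiple $\tau\le k$ of $2M$, such that
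$$b^g\ge 16Mks/\tau^2\qquad\text{and}\qquad D(2g-1)\le L. \tag{1}$$
Put $\ell_j=j(2g-1)$. The ground set consists of *layers* $V_0,\dots,V_D$ with $|V_j|=\frac{\tau}{2}\,m\,b^{g-\ell_j}$. Each layer is split into $M$ equal *blocks*, which by (1) have at least $k$ elements each. We always take the least $g$ that satisfies the first inequality of (1), so $|V|\le \tau mb^g\le8bmks$.

In each block, independently, a uniformly random subset of a prescribed size is *hidden*. The other elements are *decoys*. Let $H_j$ be the hidden part of $V_j$ and let $H=\bigcup_jH_j$. We require $|H|\le k$. The objective is additive, and the weight of an element depends only on its block. A set is *poor* if it has at most $\tau$ elements of each $H_j$.

The constraint depends on $H$. We call it *opaque* if its feasible sets have size at most $k$ and the following holds for each $j$. There is a predicate $\Phi_j$, determined by $H_0,\dots,H_{j-1}$, that decides feasibility correctly for every $S$ with
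$$|S\cap H_j|\le\tau\qquad\text{and}\qquad |S\cap V_i|\le\tau\ \text{ for all } i>j. \tag{2}$$

**A constraint for all trees.** Take $M=1$ and an integer $q\ge D+1$, and put $r_j=q\tau2^{D-j}$. Elements of $V_j$ have weight $1/r_j$, and $|H_j|=qr_j$. For a set $S$, let $x_j$ and $y_j$ count its hidden elements and its decoys in $V_j$. Define the *loads*
$$\lambda_h(S)=\sum_{j<h}\Big(\frac{y_j}{r_j}-\frac1q\Big)_+ +\frac{y_h}{r_h}+\frac{\phi(x_h)}{r_h},\qquad \phi(x)=\min\Big\{x,\ \tau+\frac{x-\tau}{q}\Big\},$$
where $z_+=\max\{z,0\}$. The family $\mathcal C_1$ consists of the sets with $\lambda_h\le2$ for all $0\le h\le D$. Thus decoys compete with rarer layers for space, while hidden elements do not.

**A constraint for wide trees.** Take $1\le D<p$ and $M\ge3p^2$. Call the blocks of $V_j$ by the names $V_{1,j},\dots,V_{M,j}$. The blocks with first index $t$ form *scale* $t$. For this construction put $r_t=M^{2t}\tau$ and $a_t=(p-1/M)r_t$. Each block of scale $t$ has elements of weight $1/r_t$, of which $(p-2/M)r_t$ are hidden.

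For a set $S$, let $x_{t,j}$ and $y_{t,j}$ count its hidden elements and its decoys in $V_{t,j}$. Put $\bar x_{t,j}=\min\{x_{t,j},\tau\}$ and $Y_{t,h}=\sum_{j\le h}y_{t,j}$. Layer $h$ is *active at $t$* if $|S\cap V_{t',h}|>\tau$ for some $t'<t$. The family $\mathcal C_2$ consists of the sets that satisfy, for all $t$ and $h$:

- (C1) $\ y_{t,h}+\bar x_{t,h}\le r_t$;
- (C2) $\ Y_{t,h}+x_{t,h}\le a_t$;
- (C3) $\ Y_{t,h}+\bar x_{t,h}\le r_t-h\tau$, if $h$ is active at $t$.

Both families are hereditary, since deleting an element raises no count and activates no layer.

## 4 Analysis of Our Instances

We derive the lower bounds from three lemmas, which are proved in Appendix A. The first says that an opaque constraint keeps its hidden elements out of the output. The other two establish the properties of $\mathcal C_1$ and $\mathcal C_2$.

**Lemma 1.** *Suppose that the constraint is opaque and that a tree algorithm makes at most $Q$ queries. Then its output is poor except with probability $\eta=(Q+m(D+1)^2)e^{-\tau/12}$, taken over $H$, the placement and the coins.*

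**Lemma 2.** *If $6q^22^D\tau\le k$, then $\mathcal C_1$ is an opaque $8q$-system. It is $4q$-extendible if also $2^D\le q$. The set $H$ is feasible with $f(H)=q(D+1)$, and every poor feasible set has value at most $4$.*

**Lemma 3.** *If $2p^2M^{2M}\tau\le k$, then $\mathcal C_2$ is an opaque $p$-system. The set $H$ is feasible with $f(H)=(D+1)(pM-2)$, and every poor feasible set has value at most $M+p$.*

**Definition 4.** A *$Q$-query algorithm*, for $Q\geq1$, is a tree algorithm that makes at most $Q$ queries in total on every instance with at most $8bmks$ elements.

For an algorithm with polynomially many queries, $\log Q=O(\log(mks))$. With the other parameters fixed, the conditions on $k$ below therefore hold for all large $k$.

**Theorem 5.** *Let $k\ge48p^2m\ln(pmQ)$. Every $Q$-query algorithm has ratio $O(1/(p\Psi))$ on some $p$-system, and ratio $O(1/(p\Psi_{\rm ext}))$ on some $p$-extendible system. Both instances have additive objectives.*

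*Proof.* The claim is trivial for $p<8$, so let $q=\lfloor p/8\rfloor\ge1$. For $p$-systems take
$$D=\big\lfloor\min\{\Lambda/16,\ \sqrt{\log m}/3,\ q-1\}\big\rfloor .$$
For $p$-extendible systems take $D=\lfloor\min\{\Lambda/16,\ \log q\}\rfloor$. In both cases $D\le\Lambda/16$, $D^2\le(\log m)/9$ and $D+1\le q$.

Let $\tau$ be the largest even integer allowed by Lemma 2, so that $k/\tau\le12q^22^D$. Then $16ks/\tau^2\le\sigma p^44^D$, and hence $b^g\le(bp\sigma)^44^D$. It follows that
$$2Dg\log b\le 8D\log(bp\sigma)+4D^2\le\log m ,$$
so (1) holds. Also $\tau\ge k/(p^2m)\ge48\ln(pmQ)$, which gives $\eta\le1/q^2$.

By Lemmas 1 and 2, the ratio averaged over $H$ is at most
$$\frac{4}{q(D+1)}+\eta\le\frac{5}{q(D+1)}.$$
Some fixed $H$ is at least this bad. Finally, $D+1$ is $\Omega(\Psi)$ in the first case and $\Omega(\Psi_{\rm ext})$ in the second. ∎

**Theorem 6.** *For every $p\ge2$ and $\varepsilon>0$ there is a constant $C$ with the following property. If $b\ge C\sigma$ and $k\ge C\log(mQ)$, then every $Q$-query algorithm has ratio at most*
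$$\frac{1+\varepsilon}{p\,\min\{L+1,p\}}$$
*on some $p$-system with an additive objective.*

*Proof.* Take $D=\min\{L,p-1\}$, and choose $M\ge3p^2$ with $(M+p)/(pM-2)\le(1+\varepsilon/2)/p$. Let $\tau$ be the largest multiple of $2M$ allowed by Lemma 3. For large $C$ it is positive and $k/\tau\le4p^2M^{2M}$. Enlarging $C$ makes (1) hold with $g=1$ and makes $\eta\le\varepsilon/(2p^2)$. By Lemmas 1 and 3, the ratio averaged over $H$ is at most
$$\frac{1+\varepsilon/2}{p(D+1)}+\eta\le\frac{1+\varepsilon}{p(D+1)}.\qquad ∎$$

The query limit is used only for the last layer. If we hide nothing there and $D\geq1$, the same proofs apply to algorithms with unlimited queries, with $D$ in place of $D+1$. The loss due to depth therefore comes from the message limit alone.

## 5 Matching Algorithms

We show that both lower bounds are tight using two further lemmas, also proved in Appendix A. The first loses one share of the optimum each time it prunes the data.

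**Lemma 7.** *Let $\kappa,g\ge1$ be integers, $D=\lceil L/g\rceil$ and $0<\varepsilon<1$. There is a tree algorithm with messages of size $O(b^{g-1}\varepsilon^{-1}D(\kappa+\log(m/\varepsilon)))$ and the following guarantee. If $U\subseteq V$ satisfies $f(\mathrm{Greedy}_\kappa(X))\ge\alpha f(U\cap X)$ for all $X\subseteq V$, then the expected value of the output is at least $(1-\varepsilon)\alpha f(U)/(D+1)$.*

The second lemma runs a streaming summary on the tree. A *filter* is a rule saying which elements are *covered* by a sequence $K$ of elements, called a state. Whether $K$ covers $e$ must be decidable with polynomially many queries on subsets of $K+e$. *Feeding* $e$ to $K$ appends $e$ if it is uncovered and otherwise does nothing. We require that every state reachable from the empty one has length at most $\kappa$, the *capacity*, and covers its own elements and everything its prefixes cover.

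**Lemma 8.** *For every filter and $0<\varepsilon<1$, messages of size $\kappa\,(\varepsilon^{-1}\log 2m)^{O(1)}$ suffice to give the root a reachable state that covers each fixed element with probability at least $1-\varepsilon$. No element covered by the empty state is ever sent.*

**Guessing the optimum.** The leaves discard infeasible singletons, and we may assume $f(OPT)>0$. Our filters use the power of two $\gamma$ with $\gamma\le f(OPT)<2\gamma$. Their empty state covers every element of value below $\varepsilon\gamma/k$.

We run all guesses $\gamma$ in parallel, and each node reports the largest singleton value $\Delta$ in its subtree. Guesses $\gamma\le\Delta/2$ are wrong and are abandoned. Guesses $\gamma>k\Delta/\varepsilon$ have empty messages. Guessing therefore multiplies the message size by $O(\log(2k/\varepsilon))$. The root returns the best solution it finds.

Below, $c$ is a sufficiently large absolute constant. All the algorithms make polynomially many queries.

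**Theorem 9.** *Let $0<\varepsilon<1$.*

*(a) If Greedy is $\alpha$-approximate on every subset of $V$, a tree algorithm with messages of size $O(\varepsilon^{-1}L(k+\log(m/\varepsilon)))$ has ratio $(1-\varepsilon)\alpha/(L+1)$.*

*(b) If $\sigma\ge(\varepsilon^{-1}\log 4km)^c$, a tree algorithm has ratio $(1-\varepsilon)/(p\min\{L+1,p\})$ for additive objectives over $p$-systems.*

*Proof.* Part (a) is Lemma 7 with $g=1$, $\kappa=k$ and $U=OPT$. It gives (b) when $L+1\le p$.

Otherwise we use the summary of [8]. Take all thresholds $w_i=(1+\varepsilon)^i\varepsilon\gamma/k$ with $i\ge0$ and $w_i<2\gamma$. For a set $X$, let $X^i$ be its elements of weight at least $w_i$. Given a state $K$, form $I_i$ by scanning $K^i$ in order and keeping each element that fits. Say that $K$ covers $e$ if, for every $w_i\le f(\{e\})$, either $e\in I_i$ or $I_i+e\notin\mathcal C$. Each appended element enters some $I_i$, so this is a filter of capacity $O(k\varepsilon^{-1}\log(2k/\varepsilon))$.

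Let $K$ be the state given by Lemma 8, let $Z$ be the covered part of $OPT$, and let $S=\mathrm{Greedy}(K)$. The set $I_i$ is maximal in $I_i\cup Z^i$, and $S^i$ is maximal in $K^i$. Hence $|Z^i|\le p|I_i|\le p^2|S^i|$. Summing with coefficients $w_i-w_{i-1}$, where $w_{-1}=0$, gives
$$f(Z)\le\varepsilon\gamma+(1+\varepsilon)p^2f(S).$$
Since $\mathbb Ef(Z)\ge(1-\varepsilon)f(OPT)$, rescaling $\varepsilon$ finishes the proof. ∎

**Theorem 10.** *If $\sigma\ge(\log 4km)^c$, a tree algorithm for monotone submodular objectives has ratio $\Omega(1/(p\Psi))$ on $p$-systems and $\Omega(1/(p\Psi_{\rm ext}))$ on $p$-extendible systems.*

*Proof.* We give one algorithm for each term of the two minima and run them side by side. We first show that, for feasible $U$ and $G=\mathrm{Greedy}_\kappa(X)$,
$$f(U\cap X)\le(p+2+|U|/\kappa)\,f(G). \tag{3}$$
Let $U_1$ consist of the elements of $U\cap X$ that lie in $G$ or cannot be added to it. Then $\mathrm{Greedy}(G\cup U_1)=G$, so $f(U_1)\le(p+1)f(G)$. Every other element of $U\cap X$ has gain at most $f(G)/\kappa$ over $G$. This proves (3).

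*Loss $O(p(1+\Lambda))$.* If $k\le p$, return the best singleton. Otherwise apply Lemma 7 with $U=OPT$, $\kappa=\lceil k/p\rceil$, $\varepsilon=1/2$, and the least $g\ge1$ such that $b^g\ge\sqrt{p\sigma}$. By (3) we may take $\alpha=1/(2p+2)$. The messages have size $O(k\sqrt\sigma\log^2m)$, which is within the budget. Since $b^{3g}\ge bp\sigma$, we have $D\le1+3\Lambda$.

*A filter for the remaining cases.* Following [10], fix $J\ge1$ and put $w_i=2^i\gamma/(4k)$. A state $K$ is partitioned into feasible sets $I_0,\dots,I_J$. It covers $e$ if $f(e\mid K)<w_0$ or if some class $i$ *blocks* $e$. Class $i$ blocks $e$ when $I_i+e\notin\mathcal C$ and either $i=J$ or $f(e\mid K)<2w_i$. An uncovered element joins $I_i$ for the largest $i\le J$ with $w_i\le f(e\mid K)$, which keeps $I_i$ feasible. Gains only fall and classes only grow, so this is a filter of capacity $(J+1)k$.

Let $\mu(e)$ be the gain of $e$ when it was appended. Then $f(K)=\mu(K)$, and $f(S)\ge\mu(S)$ for $S\subseteq K$. Apply Lemma 8 with $\varepsilon=1/4$. Let $Z$ be the covered part of $OPT$, and let $Z_i$ be the part blocked by class $i$. Since $I_i$ is maximal in $I_i\cup Z_i$, we have $|Z_i|\le p|I_i|$. Hence
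$$f(Z)\le f(Z_J)+f(K)+kw_0+\sum_{i<J}2w_i\,p|I_i|\le f(Z_J)+(2p+1)f(K)+\gamma/4 .$$
As $\mathbb Ef(Z)\ge\frac34f(OPT)$, we obtain
$$f(OPT)\le2\,\mathbb Ef(Z_J)+(4p+2)\,\mathbb Ef(K). \tag{4}$$

*Loss $O(p^2)$.* Take $J=\lceil\log8k\rceil$. Then $w_J>f(OPT)$, so $I_J=Z_J=\emptyset$. Build $S$ by scanning $I_{J-1},\dots,I_0$ and keeping each element that fits, and put $S_i=S\cap I_i$. By maximality, $|I_i|\le p\sum_{l\ge i}|S_l|$. Therefore
$$f(K)\le\sum_i2w_i|I_i|\le4p\sum_lw_l|S_l|\le4p\,f(S),$$
and (4) gives the claim.

*Loss $O(p\log2p)$ on $p$-extendible systems.* Keep this $J$ and let $d=\lceil\log(p+1)\rceil$. Scan only the classes in one residue class modulo $d$. Insert the elements of $\bigcup_{l>i}S_l$ into $I_i$ one at a time. By extendibility, each insertion deletes at most $p$ elements of $I_i\setminus S_i$. By maximality, none of these elements remains at the end. So $|I_i|\le|S_i|+p\sum_{l>i}|S_l|$.

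The scanned thresholds below $w_l$ sum to at most $w_l/p$. Hence the scanned classes satisfy $\sum2w_i|I_i|\le4f(S)$. The best residue gives $f(K)\le4d\,f(S)$, and (4) applies.

*Loss $O(p\sqrt{\log m})$.* Take $J=\lceil\sqrt{\log m}\rceil$ and let $S$ be the best class, so that $f(K)\le(J+1)f(S)$. Let $U$ be a best feasible set of size at most $\kappa=\lfloor k/2^J\rfloor$.

If $f(S)\le\gamma/(4p)$, then $|Z_J|\le pf(S)/w_J\le k/2^J$, so $f(Z_J)\le f(U)$. Otherwise $f(Z_J)<2\gamma<8pf(S)$. Thus (4) gives
$$f(OPT)\le2f(U)+O(pJ)\,\mathbb Ef(S).$$
If $\kappa=0$, we are done. Otherwise we also run the algorithm of Lemma 7 with this $\kappa$, with $\varepsilon=1/2$, and with the least $g$ such that $b^g\ge2^J$. Its messages have size $O(k\log^2m)$. Here $D\le J$, and (3) allows $\alpha=1/(p+3)$. Its expected value is therefore $\Omega(f(U)/(pJ))$, and the better of the two outputs suffices. ∎

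## 6 Conclusion and Future work

For large $k$ and messages of at least $k\,\mathrm{polylog}(km)$ elements, we have found the optimal ratio of accumulation trees on $p$-systems and $p$-extendible systems up to constants. For additive objectives on wide trees, we have also found the constant: each of the first $p-1$ levels adds $p$ to the unavoidable loss, and later levels add nothing.

Our hard constraints are accessed through an oracle, and the constant in Theorem 6 is very large. The results therefore do not conflict with the experiments of [1], which use cardinality constraints. We leave open the exact constant for submodular objectives, and whether messages of exactly $k$ elements suffice in Theorem 10.

## A Omitted Proofs

### A.1 Proof of Lemma 1

Value queries reveal nothing about $H$. By (1), an element of $V_j$ is hidden with probability at most $kM/|V_j|\le\tau b^{\ell_j}/(8sm)$. The tail bound gives:

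(∗) A fixed set of at most $2sm/b^{\ell_j}$ elements contains more than $\tau/2$ elements of $H_j$ with probability at most $e^{-\tau/12}$.

Also by (1), $|H_j|\,b^{-g}\le\tau/16$. The simulated runs below are stopped if they break a rule of the model or the query limit.

*Layers $j<D$.* Put $\ell=\ell_j+g-1=\ell_{j+1}-g$, so $\ell\le L-g$. In expectation, the subtree of a level-$\ell$ node receives at most $\tau/2$ elements of each $V_i$ with $i>j$, and at most $\tau/16$ elements of $H_j$. Except with probability $m(D+1)e^{-\tau/6}$, all these counts are at most $\tau$ in every such subtree. In that case every query at levels up to $\ell$ satisfies (2).

Simulate these levels with answers from $\Phi_j$. Let $W$ be the set of elements sent by nodes at levels $\ell_j,\dots,\ell$ in the simulation. Then $W$ is independent of $H_j$, and $|W|\le2sm/b^{\ell_j}$. So (∗) applies to $W$. On the event above, the simulation agrees with the real run.

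Everything the root holds was held by some node at level $\ell+1=\ell_j+g$. Such a node holds only elements of $W$ and elements placed below the level-$\ell_j$ node of its own machine. These level-$\ell_j$ subtrees contain a $b^{-g}$ fraction of the leaves. Together they receive more than $\tau/2$ elements of $H_j$ with probability at most $e^{-\tau/12}$. Hence the root holds at most $\tau$ elements of $H_j$, except with probability $(m(D+1)+2)e^{-\tau/12}$.

*Layer $D$.* Simulate the whole run, answering "infeasible" for sets larger than $k$ and using $\Phi_D$ otherwise. Count the output as one more query. The simulated queries are independent of $H_D$. By (∗), except with probability $(Q+1)e^{-\tau/12}$, each one of size at most $k$ has at most $\tau$ elements of $H_D$. Then all answers are correct and the simulation is the real run. Its output has at most $\tau$ elements of $H_D$.

Since $m\ge2$, the failure probabilities sum to at most $\eta$. ∎

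### A.2 Proof of Lemma 2

*Size and values.* A feasible set has $y_j\le2r_j$ and $x_j\le qr_j$. Its size is thus at most $2(q+2)r_0\le6q^22^D\tau\le k$. We have $\lambda_h(H)\le(\tau+r_h)/r_h\le2$, so $H$ is feasible, and each layer contributes $q$ to $f(H)$. A poor feasible set has value at most
$$\lambda_D+\frac Dq+\sum_j\frac{\tau}{r_j}\le2+\frac{D+2}{q}\le4 .$$

*Opacity.* Let $S$ satisfy (2), and let $h>j$. Since $\tau/r_i\le1/q$ for all $i$,
$$\lambda_h\le\sum_{i\le j}\Big(\frac{y_i}{r_i}-\frac1q\Big)_++\frac1q .$$
If the sum vanishes, this is at most $1$. Otherwise it is at most $\lambda_i$, where $i$ is the last index with a positive term. So $\lambda_0,\dots,\lambda_j$ decide feasibility. Since $\phi(x_j)=x_j$, these loads depend only on $H_0,\dots,H_{j-1}$ and $S$.

*The $8q$-system property.* Let $A\subseteq X$ be feasible and let $B$ be maximal in $X$. Let $h$ be the least index with $\lambda_h(B)>1$, or $D+1$ if there is none. If $h\le D$, then $|B|\ge r_h\lambda_h(B)>r_h$. So $A$ has at most $2(q+2)r_h\le(2q+4)|B|$ elements in layers $h,\dots,D$.

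Now let $j<h$. Adding to $B$ a hidden element of $V_j$ changes only $\lambda_j$, which stays at most $2$. The same holds for a decoy if $y_j(B)$ is below the integer $r_j/q$. Hence $B$ contains $X\cap H_j$, and it contains either all decoys of $X\cap V_j$ or at least $r_j/q$ of them. As $y_j(A)\le2r_j$, we get $|A\cap V_j|\le2q|B\cap V_j|$. In total, $|A|\le(4q+4)|B|\le8q|B|$.

*Extendibility.* Let $2^D\le q$. Suppose $B\subseteq A\in\mathcal C_1$, $e\in V_j\setminus A$ and $B+e\in\mathcal C_1$. Start with $S=A+e$. Only loads $\lambda_h$ with $h\ge j$ can exceed $2$, each by at most $1/r_j$.

While $\lambda_h(S)>2$, some summand of $\lambda_h$ is larger at $S$ than at $B+e$. Delete an element of $S\setminus(B+e)$ counted by that summand. This raises no load and lowers $\lambda_h$ by at least $\min\{1/r_0,\,1/(qr_h)\}=1/(qr_h)$. So load $h$ needs at most $\lceil q2^{j-h}\rceil\le2q\,2^{j-h}$ deletions. The sum over $h\ge j$ is at most $4q$. ∎

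### A.3 Proof of Lemma 3

Write $S_t$ for the part of a set $S$ in scale $t$. For $1\le t\le M+1$, let $h_t$ be the largest layer active at $t$, or $0$ if there is none. A feasible set satisfies the inequality in (C3) for $h=h_t$, because for $h=0$ it coincides with (C1).

*Size and values.* By (C2), a feasible set has at most $a_t$ elements in each block of scale $t$. Its size is thus at most $\sum_tp^2r_t\le2p^2M^{2M}\tau\le k$. The set $H$ has no decoys and $\tau\le r_t-D\tau$, so it is feasible. Each of the $M(D+1)$ blocks contributes $p-2/M$ to $f(H)$.

Let $S$ be poor and feasible. In scale $t$, the layers up to $h_t$ contain at most $r_t+h_t\tau$ elements of $S$. Each layer in $(h_t,h_{t+1}]$ contains at most $r_t$, by (C1). Each later layer contains at most $\tau$, since it is inactive at $t+1$. Hence
$$f(S)\le\sum_{t=1}^M\Big(1+h_{t+1}-h_t+\frac{D\tau}{r_t}\Big)\le M+D+1\le M+p .$$

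*Opacity.* Let $S$ satisfy (2). The conditions with $h<j$ depend only on $H_0,\dots,H_{j-1}$ and $S$. So do those with $h=j$, since $\bar x_{t,j}=x_{t,j}$ and only the sum $y_{t,j}+x_{t,j}$ enters. For $h>j$, condition (C1) holds and $h$ is never active. Condition (C2) then follows from (C1) for the layers up to $j$, because its left side is at most $(j+1)r_t+D\tau\le(p-1)r_t+D\tau\le a_t$.

*The $p$-system property.* Let $A\subseteq X$ be feasible and let $B$ be maximal in $X$. Call a scale $t$ *full* if $|B_t|\ge r_t-D\tau$. For $e\in X_t\setminus B$, the set $B+e$ violates a condition at some scale $t'\ge t$. That scale is full, since every left side is at most $|(B+e)_{t'}|$ and every right side is at least $r_{t'}-D\tau$.

If no scale is full, then $B=X$ and we are done. Otherwise let $u$ be the largest full scale, and write $r=r_u$ and $a=a_u$. For $t>u$ we have $A_t\subseteq X_t=B_t$. Also
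$$\sum_{t<u}|A_t|\le \frac{p^2r}{M^2-1}\le \frac{r}{2M}.$$
It therefore suffices to prove
$$|A_u|\le p|B_u|-r/(2M). \tag{5}$$

Suppose first that $|B_u|\ge a$. Condition (C2) for $h=D$ counts all of $A_u$ except its hidden elements in layers below $D$. So $|A_u|\le a+D(a-r/M)\le pa-r/M$, and (5) holds.

Suppose now that $|B_u|<a$, and let $h=h_u$ for the set $B$. For $e\in X_u\setminus B$, the set $B+e$ violates (C1) or (C3) at scale $u$, where its active layers are those of $B$. The inequality in (C3) for $h$ implies (C1) for $h$. It also implies (C1) and (C3) for every $h'<h$, since
$$Y_{u,h'}+\bar x_{u,h'}\le Y_{u,h}+\tau\le r-h'\tau .$$
So $B+e$ violates either the inequality in (C3) for $h$, or (C1) for some $j>h$.

These inequalities concern disjoint parts of scale $u$. The first concerns the decoys of layers up to $h$ together with the hidden elements of layer $h$. The others concern the blocks $V_{u,j}$ with $j>h$. The element $e$ lies in the part whose inequality fails. In that part, $B$ has at least $r-D\tau$ elements, while $A$ has at most $a$ by (C2). Outside all such parts, $A_u$ is contained in $B_u$. Hence $|A_u|\le a|B_u|/(r-D\tau)$. As $u$ is full,
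$$p|B_u|-|A_u|\ge p(r-D\tau)-a=\frac rM-pD\tau\ge\frac r{2M},$$
which is (5). ∎

### A.4 Proof of Lemma 7

*Algorithm.* The nodes at levels $0,g,\dots,(D-1)g$ *prune*, and the other non-root nodes relay what they receive. For each pruning level, mark each element independently with probability $\rho=\varepsilon/(2D)$. The *pool* of a leaf is its data, and the pool of any other node is the union of the pools sent to it.

A pruning node $v$ takes the set $A_v$ of elements of its pool marked for its level and computes $F_v=\mathrm{Greedy}_\kappa(A_v)$. It *rejects* an element $e\notin A_v$ if $e\notin\mathrm{Greedy}_\kappa(A_v+e)$. It sends on, as a pool, the unmarked elements of its pool that it does not reject. It also sends the best set $F_{v'}$ computed in its subtree. The root returns the best among these sets and the result of $\mathrm{Greedy}_\kappa$ on its own pool.

*Value.* Ignore the message limit for now. Let $S$ be the output and put $\xi=\min\{f(S),\alpha f(U)\}$. Let $U'$ consist of the elements of $U$ with no mark. Fix all marks and the positions of all elements outside $U'$. This fixes every $A_v$, while the positions of the elements of $U'$ remain uniform.

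Let $R_v$ be the set of all elements of $U'$ that $v$ would reject. Then $\mathrm{Greedy}_\kappa(A_v\cup R_v)=F_v$, because the first element $e\in R_v$ to be picked would also be picked from $A_v+e$ [2, Lemma 2]. Hence $\alpha f(R_v)\le\xi$ always.

Let $P$ be the union of the $D$ sets $R_v$ above a uniformly random leaf, and let $\pi=\mathbb E1_P$. The set $Z$ of elements of $U'$ that reach the root's pool has $\mathbb E1_Z=1_{U'}-\pi$, and $\alpha f(Z)\le\xi$. Therefore
$$\alpha f(U')\le\alpha\hat f(\pi)+\alpha\hat f(1_{U'}-\pi)\le\alpha\,\mathbb Ef(P)+\alpha\,\mathbb Ef(Z)\le(D+1)\,\mathbb E\xi .$$
Each element of $U$ lies in $U'$ with probability at least $1-\varepsilon/2$. Removing the conditioning gives $\mathbb E\xi\ge(1-\varepsilon/2)\alpha f(U)/(D+1)$.

*Messages.* Run $\mathrm{Greedy}_\kappa$ on the whole pool of $v$. Reveal the mark of an element only when it is about to be picked, and skip it if it is unmarked. The picked elements form $F_v$, and the skipped ones form the outgoing pool. At most $\kappa$ revealed elements are marked. So for $N\ge2\kappa/\rho$, more than $N$ are skipped with probability at most
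$$\Pr[\mathrm{Bin}(N,\rho)\le\kappa]\le e^{-\rho N/8}.$$

For a suitable $N=O((\kappa+\log(m/\varepsilon))/\rho)$, some node exceeds $N$ with probability at most $\varepsilon/(2(D+1))$. In that event the algorithm gives up and returns $\emptyset$. Since $\xi\le\alpha f(U)$, the stated bound remains. A relay carries at most $b^{g-1}$ messages of size $N+\kappa$. ∎

### A.5 Proof of Lemma 8

*Algorithm.* Let $R=\lceil5L/\varepsilon\rceil$, and let $g$ be least with $b^g\ge R^4$. The levels $0,g,2g,\dots$ below $L$ are *stages*, and the other non-root nodes relay. A stage node has $b^g$ *sources*, each consisting of a state and a pool of elements. At a leaf, the sources have empty states, and each element of the leaf joins a uniformly random pool. At a higher stage, the sources are the outputs of the descendants at the previous stage.

From left to right, the node forms $R^3$ *groups* of $\lfloor b^g/R^3\rfloor$ sources. It discards the remaining sources, which are at most a $1/R$ fraction. A group has the state of its first source and the union of its sources' pools. The groups are divided into $R$ *tracks* of $R^2$ consecutive groups.

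For each stage, draw a shared uniform $\theta\in\{1,\dots,R^2\}$ and mark each element independently with probability $1/R$. To *feed a group* is to feed the marked elements of its pool in a fixed order. The node computes two kinds of states:

- $K_j$ is the state of the first group of track $j$, fed with the first $\theta$ groups of that track.
- $K_{j,G}$ is $K_j$ fed with the group $G$, for every group $G$ of the node.

The node outputs the state $K_1$ and a pool. An element in the pool of $G$ enters this pool if some $K_{j,G}$ fails to cover it. The root feeds all pool elements it receives to the leftmost state it receives. Elements covered by the empty state never leave their leaf.

*Messages.* Fix a node, $j$ and $G$. Condition on the sources, on $\theta$, and on the marks outside the pool of $G$. Consider the first time $G$ is fed in the construction of $K_{j,G}$. Scan its pool, revealing the mark of an element only if the element is currently uncovered. At most $\kappa$ revealed elements are marked, and every element left uncovered was revealed.

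So for $N\ge2R\kappa$, more than $N$ elements are left uncovered with probability at most $e^{-N/(8R)}$. For a suitable $N=O(R(\kappa+\log mR))$, this happens somewhere with probability at most $\varepsilon/5$. In that event the procedure gives up and the root takes the empty state. Otherwise every message has at most $R^4(R^4N+\kappa)$ elements.

*Coverage.* Consider the procedure without the message limit, and fix $e$. There are at most $L$ stages. With probability at least $1-2L/R$, the element $e$ is never marked and its position lies under no discarded source. Condition on such marks and such a position.

All states are then those of the run on $V\setminus\{e\}$, which is independent of the conditioning. In that run, the groups of one stage, taken over all its nodes and together with their marks, are exchangeable and independent of that stage's $\theta$. Indeed, they are computed by the same rule from disjoint sets of positions of the same shape, and positions are independent and uniform.

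Fix a stage. Let $v$ and $G$ be the node and group above the position of $e$, and let $v_0$ be the leftmost node of the stage. We bound two bad events.

1. *At $v$, some $K_{j,G}$ covers $e$ but $K_j$ does not.* Take $i$ distinct groups and feed them in order to the state of the first. Let $\pi_i$ be the probability that the result covers $e$. By exchangeability it depends only on $i$, and it is nondecreasing. If $G$ was used in $K_j$, then $K_{j,G}=K_j$. Otherwise, given $\theta$, the event for $j$ has probability $\pi_{\theta+1}-\pi_\theta$. The average over $\theta$ is at most $1/R^2$, so the union over $j$ has probability at most $1/R$.

2. *All of $K_1,\dots,K_R$ at $v$ cover $e$, but $K_1$ at $v_0$ does not.* This is impossible if $v=v_0$. Otherwise these $R+1$ states are exchangeable. A designated one is the only one not to cover $e$ with probability at most $1/(R+1)$.

Suppose neither event occurs at any stage. If $e$ reaches the root, it is fed there and is covered. If it is dropped at some stage, then every $K_{j,G}$ covers it. Hence so does every $K_j$ at $v$, and so does $K_1$ at $v_0$. That last state is a prefix of the root's state.

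The total failure probability is at most $4L/R+\varepsilon/5\le\varepsilon$. ∎
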